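\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Ti}{\operatorname{Ti}_2}
\newcommand{\Hyp}{\operatorname{Hyp}}

\begin{document}

\title{On the Price of Hiding Side Information in Leaky Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leaky private information retrieval with $N$ servers, $K$ messages and $M$ side-information messages when one scheme must meet two differential-privacy budgets: $\eps$ for the demand, and $\eta\ge\eps$ for the demand and the side information jointly.
For fixed $N$ and any fixed download cost strictly between $1$ and $\frac{N}{N-1}$, we determine the least $\eps$ as a function of $\eta-\eps$, up to an additive constant, for all $1\le M\le K-2$.
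In particular, the exponent $\ln\frac{K}{M+1}$ achieved by Huangfu and Bai is optimal up to an additive constant, and for large $M\le K/2$ every scheme attaining it reveals a constant fraction of the entropy of the side-information set.
For $M=o(K)$ we find the exact limiting download cost, away from a discrete set of thresholds: each usable side-information message costs $\ln\frac KM$ of excess leakage.
Under perfect demand privacy, with $M/K$ bounded away from $1$ and $\ln K\ll\eta\ll M/\ln^4K$, the optimal cost is $\frac{N}{N-1}-\exp(-\Theta(K/\sqrt{\eta M}))$, and we find the constant in the exponent for $N\le 99$.
The lower bounds hold for nonlinear schemes and any message length, provided that the queries are independent of the message contents.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR)~\cite{CGKS}, a user downloads one of $K$ messages from $N$ replicated, non-communicating servers and hides its index $W$ from each of them.
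Sun and Jafar~\cite{SJ} showed that the least download per demanded symbol is
\begin{equation*}
\D_{\mathrm{PIR}}=1+\frac{1}{N-1}\Big(1-\frac{1}{N^{K-1}}\Big).
\end{equation*}
This tends to $\frac{N}{N-1}$ exponentially fast in $K$.
Two ways of staying below that limit have been studied.

The first is side information: the user already holds the messages in a set $S$ of size $M$~\cite{Kadhe}.
If the pair $(W,S)$ must be hidden, the optimal cost is that of PIR with $K-M$ messages~\cite{CWJ}; see~\cite{EH} for a scheme with short messages and~\cite{WBU} for servers that know part of $S$.
If only $W$ must be hidden, the known schemes behave like PIR with $\frac{K}{M+1}$ messages~\cite{Kadhe,WHS}.

The second is leakage: the likelihood of a query may change by a factor $\ee^{\eps}$ between demands~\cite{TDG,Samy}.
Zhao \emph{et al.}~\cite{ZHTS} showed that $\eps=\ln K+\bigO(1)$ suffices for any fixed cost above $1$.
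The converse in~\cite{Samy} does not force $\eps$ to grow with $K$.
Other converses concern uncoded access to records~\cite{PPY} and graph-based storage~\cite{SK}.

Huangfu and Bai~\cite{HB} combined the two ideas in leaky PIR with side information (L-PIR-SI).
Under $\eps$-leaky $W$-privacy they achieved the cost
\begin{equation}\label{eq:HB}
1+\frac{1}{N-1}\bigg(1-\frac{1}{\sum_{k=0}^{\lceil g\rceil-1}\binom{g-1}{k}(N-1)^k\ee^{-k\eps}}\bigg),\qquad g=\frac{K}{M+1},
\end{equation}
and hence the leakage ratio exponent $\ln\frac{K}{M+1}+\bigO(1)$ at fixed cost.
They treated leaky $(W,S)$-privacy separately, for $M=1$, and stated the exponent $\bigO(\log K)$.
They gave no lower bounds.
In the scheme behind~\eqref{eq:HB}, a query that is possible for one pair $(W,S)$ can be impossible for another, so its $(W,S)$-leakage is infinite.
One would like to improve on these results with a single scheme that has both exponents.

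\paragraph*{Contribution}
We determine how far such an improvement can go.
We require $\eps$-leaky $W$-privacy and $\eta$-leaky $(W,S)$-privacy of the same scheme, and prove three results for fixed $N$.
\begin{itemize}
\item At any fixed cost in $(1,\frac{N}{N-1})$, and for all $1\le M\le K-2$, the least $\eps$ compatible with an excess leakage $a=\eta-\eps$ is
\begin{equation}\label{eq:Ma}
\ln\frac{K}{M_a+1}+\bigO(1),\qquad M_a\coloneqq\min\Big\{M,\frac{1+a}{\ln(K/M)}\Big\}.
\end{equation}
The lower bound also holds if $a$ only bounds the mutual information leaked about $S$.
\item For $M=o(K)$, the optimal cost is asymptotically~\eqref{eq:HB} with $M$ replaced by $\min\{M,\lfloor a/\ln\frac KM\rfloor\}$, provided that $a/\ln\frac KM$ stays away from the positive integers.
\item For $\eps=0$, $M/K$ bounded away from $1$, $\ln K\ll\eta\ll M/\ln^4K$ and $N\le99$, the optimal cost is
\begin{equation*}
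\frac{N}{N-1}-\exp\bigg(-\big(\Ti(\sqrt{N-1})+o(1)\big)\sqrt{\frac{2K(K-M)}{\eta M}}\bigg),
\end{equation*}
where $\Ti(u)=\int_0^u\frac{\arctan t}{t}\,dt$.
For larger $N$ we obtain the order of the exponent.
\end{itemize}
The converses rest on a product representation of monotone set functions (Lemma~\ref{lem:product}).
It limits what an arbitrary answer can gain from side information that is only weakly correlated with the query.

\section{Model and Preliminaries}

We write $[i:j]=\{i,\dots,j\}$, $[j]=[1:j]$, $X_I=(X_i)_{i\in I}$ and $x_+=\max\{x,0\}$.
The Hamming weight of a vector $q$ is $|q|$, and $f\ll g$ means $f=o(g)$.

\subsection{Problem Formulation}

Each of $N\ge2$ servers stores independent messages $X_1,\dots,X_K$, uniform on $\mathbb F^L$ for a finite field $\mathbb F$.
Entropies of messages and answers are measured in field symbols.
The demand $W$ is uniform on $[K]$.
Given $W$, the set $S$ is a uniform $M$-subset of $[K]\setminus\{W\}$, where $1\le M\le K-2$.
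We put $U=[K]\setminus(S\cup\{W\})$.

The user draws queries $Q_1,\dots,Q_N$ from countable alphabets, with a joint law that depends on $(W,S)$.
As in~\cite{WHS}, and as in the schemes of~\cite{HB}, the tuple $(W,S,Q_{1:N})$ is independent of the messages.
Server $n$ returns an arbitrary function $A_n$ of $Q_n$ and the messages.
The user must recover $X_W$ without error from $(W,S,Q_{1:N},A_{1:N},X_S)$.
The \emph{download cost} is the maximum, over all values of $(W,S)$, of $\frac1L\sum_nH(A_n\mid Q_n)$.

\subsection{Leaky Privacy}

Let $P^n_{W,S}$ be the law of $Q_n$ given $(W,S)$, and let $P^n_W$ be its average over $S$.
A scheme is \emph{$(\eps,\eta)$-private} if, for all $n$, all $q$, and all pairs $(W,S)$ and $(W',S')$,
\begin{equation}\label{eq:privacy}
P^n_W(q)\le\ee^{\eps}P^n_{W'}(q)\qquad\text{and}\qquad P^n_{W,S}(q)\le\ee^{\eta}P^n_{W',S'}(q).
\end{equation}
These are the $\eps$-leaky $W$-privacy and the $\eta$-leaky $(W,S)$-privacy of~\cite{HB}.
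Including the answers would not change the likelihood ratios.
The value $\eta=\infty$ means that the second condition is dropped.
The second condition implies the first with $\eps=\eta$, so we assume $\eta\ge\eps$.

We write $\D^*(\eps,\eta)$ for the infimum of the cost over all $(\eps,\eta)$-private schemes, fields and lengths $L$.
Throughout,
\begin{equation*}
r=(N-1)\ee^{-\eps},\qquad \nu=\frac{M}{K-1}.
\end{equation*}

\section{Main Results}

\begin{theorem}\label{thm:all}
Let $1<\D<\frac{N}{N-1}$, $\gamma=1-\frac{N-1}{N}\D$ and $a\in[0,\infty]$, and define $M_a$ by~\eqref{eq:Ma}.
\begin{enumerate}
\item[(i)] Every $(\eps,\eps+a)$-private scheme of cost at most $\D$ satisfies
\begin{equation*}
\ee^{\eps}\ge\frac{\gamma^2}{220}\cdot\frac{K}{M_a+1}.
\end{equation*}
So does every $(\eps,\infty)$-private scheme of cost at most $\D$ in which $I(S;Q_n\mid W)\le a$ nats for all $n$.
\item[(ii)] There is an $(\eps,\eps+a)$-private scheme of cost at most $\D$ with
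\begin{equation*}
\ee^{\eps}\le\frac{33}{\D-1}\cdot\frac{K}{M_a+1}.
\end{equation*}
\end{enumerate}
\end{theorem}

The endpoints $a=\infty$ and $a=0$ are the two problems of~\cite{HB}.
Their optimal exponents are $\ln\frac{K}{M+1}+\bigO(1)$ and $\ln(K-M)+\bigO(1)$, respectively.

For large $M\le K/2$, no scheme attains both.
Indeed, if $\eps\le\ln\frac{K}{M+1}+C$, then part~(i) shows that $\eta-\eps$ and $\max_nI(S;Q_n\mid W)$ are each at least
\begin{equation*}
\Big(\frac{\gamma^2\ee^{-C}}{220}(M+1)-1\Big)\ln\frac KM-1 .
\end{equation*}
The entropy of $S$ given $W$ is at most $M\ln\frac{\ee K}{M}$ nats.
Hence a constant fraction of it is revealed once $M$ exceeds a constant depending on $\gamma$ and $C$.

\begin{theorem}\label{thm:sparse}
Fix $N$, and let $K\to\infty$ with $M=o(K)$ and $\eps\le\eta<\infty$.
Put
\begin{equation*}
s=\frac{\eta-\eps}{\ln(K/M)},\qquad J=\min\{M,\lfloor s\rfloor\}.
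\end{equation*}
Suppose that no positive integer is a limit point of $s$, and that $rK/(J+1)\to\lambda\in(0,\infty)$.
Then
\begin{equation*}
\D^*(\eps,\eta)\to1+\frac{1-\ee^{-\lambda}}{N-1}.
\end{equation*}
\end{theorem}

This is the limit of~\eqref{eq:HB} with $J$ in place of $M$, so it is asymptotically optimal to use only $J$ of the $M$ known messages.
For example, take $M=1$ and $\eps=\ln K+\bigO(1)$, and fix $c>0$.
In the limit, the known message is worthless when $\eta\le(2-c)\ln K$, and it halves $\lambda$ when $\eta\ge(2+c)\ln K$.

When $\eps$ stays bounded, the trade-off takes a different form.

\begin{theorem}\label{thm:root}
Fix $N$, $\eps\ge0$ and $c<1$.
Let $K\to\infty$ with $M\le cK$ and $\ln K\ll\eta\ll M/\ln^4K$.
Write $\D^*(\eps,\eta)=\frac{N}{N-1}-\ee^{-E}$.
If $r\le98$, then
\begin{equation*}
E=\big(\Ti(\sqrt r)+o(1)\big)\sqrt{\frac{2K(K-M)}{\eta M}} .
\end{equation*}
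If $r>98$, the coefficient lies between $\Ti(\sqrt{98})-o(1)$ and $\Ti(\sqrt r)+o(1)$.
\end{theorem}

For two servers and perfect demand privacy, the coefficient is Catalan's constant $\Ti(1)=0.9159\ldots$.
In the range of Theorem~\ref{thm:root}, the exponent of~\eqref{eq:HB} has order $K/M$, while perfect $(W,S)$-privacy has an exponent of order $K$.
Thus a budget $\eta$ reduces the effective side information size from $M$ to about $\sqrt{\eta M}$.

For the proofs of Theorem~\ref{thm:root} we define
\begin{equation*}
\xi=\sqrt{\frac{2\eta\nu}{(1-\nu)K}},\qquad x_0=\frac{r}{1+r},\qquad \zeta(x)=\frac{\ln\big(r(1-x)/x\big)}{2\sqrt{x(1-x)}}.
\end{equation*}
Its hypotheses give $\xi=\Theta(\sqrt{\eta M}/K)$, $\ln K\ll1/\xi\ll K$, and $\xi/\nu=\Theta(\sqrt{\eta/M})\to0$.
The substitution $u=\sqrt{x/(1-x)}$ and an integration by parts give
\begin{equation}\label{eq:integral}
\int_0^{x_0}\zeta(x)\,dx=2\int_0^{\sqrt r}\frac{\ln(\sqrt r/u)}{1+u^2}\,du=2\Ti(\sqrt r).
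\end{equation}
For $r\le98$, the theorem therefore says that $\xi E$ tends to this integral.

\section{The Achievability Proof}

\subsection{General Construction}

We use the framework of~\cite{HB,WHS}, which extends the code of~\cite{TSC}.
Let $L=N-1$ and $X_i[0]=0$.
A query is a vector $q\in[0:N-1]^K$.
Its answer is $\sum_iX_i[q_i]$, or is empty if $q=0$.

The user draws two vectors $f^{(0)},f^{(1)}$, indexed by $[K]\setminus\{W\}$, that agree on $U$.
Independently, the user draws a uniform bijection $\pi:[N]\to[0:N-1]$.
Server $n$ receives $\pi(n)$ in coordinate $W$.
In the other coordinates it receives $f^{(0)}$ if $\pi(n)=0$, and $f^{(1)}$ otherwise.
All servers see the same query law, so we omit the superscript $n$.

\subsection{Correctness and Download Cost}

The answers of servers $\pi^{-1}(i)$ and $\pi^{-1}(0)$ differ by $X_W[i]$ plus a function of $X_S$.
Hence the user can decode, and the cost is
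\begin{equation}\label{eq:cost}
1+\frac{1-\Pr[f^{(0)}=0]}{N-1}.
\end{equation}
Choosing at random between two such schemes mixes their costs and their query laws.

We need two building blocks.
The first is the scheme $\mathcal B_t$ of~\cite{ZHTS}, for $0<t\le1$.
It takes $f^{(0)}=f^{(1)}=f$ with probability proportional to $t^{|f|}$.
Its query law is
\begin{equation}\label{eq:base}
P^{\mathcal B}_W(q)=\frac{t^{|q|-\mathbf 1[q_W\ne0]}}{N(1+(N-1)t)^{K-1}}.
\end{equation}
This law does not depend on $S$, and it changes by a factor of at most $1/t$ between demands.

The second block replaces the fixed weight increment $M+1$ of~\cite{HB,WHS} by a Markov chain.
Let $0=w_0<w_1<\dots<w_\tau=K$ be an increasing Markov chain with kernel $T$.
Suppose that each pair with $T(w,w')>0$ has a \emph{rule} for drawing $(f^{(0)},f^{(1)})$.
We require that, after averaging over $S$, the vectors $f^{(0)}$ and $f^{(1)}$ are uniform among those of weight $w$ and $w'-1$, respectively.

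Our main example is the \emph{$\ell$-rule}.
It draws the common part on $U$ uniformly with weight $\ell$, and the two parts on $S$ uniformly with weights $w-\ell$ and $w'-1-\ell$.

Put $c_w=r(K-w)/w$ and
\begin{equation*}
\Lambda=\E\sum_{i=0}^{\tau-1}\prod_{l=1}^ic_{w_l},\qquad
\mathsf p_w=\frac1\Lambda\,\E\sum_{i=0}^{\tau-1}\mathbf 1[w_i=w]\prod_{l=1}^ic_{w_l},\qquad
\mathsf p'_w=\sum_v\mathsf p_vT(v,w).
\end{equation*}
The \emph{chain scheme} draws $w$ from $\mathsf p$, draws $w'$ from $T(w,\cdot)$, and applies the rule for $(w,w')$.

\begin{lemma}\label{lem:chain}
The chain scheme is $(\eps,\infty)$-private and has $\Pr[f^{(0)}=0]=1/\Lambda$.
Moreover, $\mathsf p_w=c_w\mathsf p'_w$ for $w\in[K-1]$.
\end{lemma}
\begin{proof}
We have $\mathsf p_0=1/\Lambda$.
Conditioning on the state before $w$ gives $\mathsf p_w=c_w\mathsf p'_w$.
For $|q|=w$, the probability $P_W(q)$ equals
\begin{equation*}
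\frac{\mathsf p_w}{N\binom{K-1}{w}(N-1)^w}\quad\text{if }q_W=0,\qquad
\frac{\mathsf p'_w}{N\binom{K-1}{w-1}(N-1)^{w-1}}\quad\text{if }q_W\ne0.
\end{equation*}
For $w\in\{0,K\}$ only one case occurs.
Otherwise the ratio of the two values is $\frac{c_ww}{(N-1)(K-w)}=\ee^{-\eps}$.
\end{proof}

Finally, suppose that a scheme depends on $S$ only through a uniformly chosen $j$-subset of $S$.
Then $P_{W,S}$ averages $\binom Mj$ of the $\binom{K-1}{j}$ laws that $P_W$ averages, so
\begin{equation}\label{eq:R}
P_{W,S}(q)\le R_jP_W(q),\qquad R_j\coloneqq\binom{K-1}{j}\Big/\binom Mj .
\end{equation}
Note that $R_j$ increases with $j$.

\subsection{The Scheme for Theorem~\ref{thm:all}}

Let $j=\lfloor M_a/2\rfloor$, $t=\frac{j+1}{2K(N-1)}$ and $\delta=(N-1)(\D-1)$.
In $\mathcal B_t$ we have $\E|f|\le\frac{j+1}{2}$, so $\Pr[|f|\le j]\ge\frac12$.

Define a scheme of cost $1$ as follows.
Draw a weight from the law of $|f|$ conditioned on $|f|\le j$.
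Let $f^{(1)}$ be uniform among the vectors of that weight supported in $S$, and let $f^{(0)}=0$.
For $q\neq0$, its query law $P^0$ satisfies
\begin{equation*}
P^0_W(q)\le2P^{\mathcal B}_W(q),\qquad P^0_{W,S}(q)\le2R_jP^{\mathcal B}_W(q).
\end{equation*}

Run this scheme with probability $1-\delta$, and run $\mathcal B_t$ otherwise.
The cost is at most $\D$.
The zero query has the same probability for all $(W,S)$.
For every other query, the two likelihood ratios in~\eqref{eq:privacy} are at most $\frac{2}{\delta t}$ and $\frac{2R_j}{\delta t}$.
Since $j\le M/2$,
\begin{equation*}
R_j=\prod_{i=0}^{j-1}\frac{K-1-i}{M-i}\le\Big(1+\frac{2(K-M)}{M}\Big)^j\le\Big(\frac KM\Big)^{2j}\le\ee^{1+a}.
\end{equation*}
The mixture is therefore $(\eps,\eps+a)$-private with $\ee^\eps=\frac{2\ee}{\delta t}=\frac{4\ee K}{(\D-1)(j+1)}$.
As $j+1\ge(M_a+1)/3$ and $12\ee<33$, this proves Theorem~\ref{thm:all}(ii).

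\subsection{The Scheme for Theorem~\ref{thm:sparse}}

By passing to subsequences, we may assume that $s$ converges in $[0,\infty]$.
If $J=0$, use $\mathcal B_t$ with $t=\ee^{-\eps}$, which has $\Pr[f=0]\ge\ee^{-rK}$.
Otherwise fix $\delta\in(0,1)$.
Put $j=J$ if $s$ is bounded, and $j=\min\{M,\lfloor(1-\delta)s\rfloor\}$ if $s\to\infty$.

Keep a uniform $j$-subset of $S$ and treat it as the whole side information.
Use the chain $w\mapsto\min\{w+j+1,K\}$ with the $\ell$-rule for $\ell=\min\{w,K-j-1\}$.
This is the $W$-privacy scheme of~\cite{HB} for side information size $j$.
Call its query law $P^0$.
Since $c_{i(j+1)}\le\frac{rK}{i(j+1)}$, we have $\Lambda\le\exp\frac{rK}{j+1}$.

We make its joint leakage finite with a masked copy of $\mathcal B_t$, where $t=\ee^{-\eps}$.
Draw a dummy query from $\bar P=\frac1K\sum_WP^0_W$, independently of $(W,S)$, and add it modulo $N$ to all $N$ queries of $\mathcal B_t$.
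The resulting queries still agree outside $W$ and take every value in coordinate $W$.
So the masked scheme is correct and costs at most $\frac N{N-1}$.
Its law $P^1_W$ is the convolution of $\bar P$ and $P^{\mathcal B}_W$.
Hence $P^1_W\le\ee^\eps P^1_{W'}$.
Moreover, by~\eqref{eq:base}, \eqref{eq:R} and Lemma~\ref{lem:chain},
\begin{equation*}
P^1_{W'}(q)\ge\bar P(q)P^{\mathcal B}_{W'}(0)\ge\frac{\bar P(q)}{N\ee^{rK}},\qquad P^0_{W,S}(q)\le R_j\ee^{\eps}\bar P(q).
\end{equation*}

The mixture $(1-\delta)P^0+\delta P^1$ is thus $\eps$-leaky $W$-private, with joint exponent at most
\begin{equation*}
\eps+\ln\big(1+NR_j\ee^{rK}/\delta\big)\le\eps+j\ln\frac KM+\bigO(j+1).
\end{equation*}
Here we used $R_j\le(\ee K/M)^j$ and $rK=\bigO(j+1)$.
The hypothesis on $s$ keeps $j/s$ bounded away from $1$, and $\ln\frac KM\to\infty$.
So the joint exponent is at most $\eta$ for large $K$.

The probability of an empty answer is at least $(1-\delta)\ee^{-\lambda/(1-\delta)}-o(1)$.
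Applying~\eqref{eq:cost} and letting $\delta\to0$ gives the upper bound in Theorem~\ref{thm:sparse}.

\subsection{The Scheme for Theorem~\ref{thm:root}}

Here the chain takes longer steps by using both tails of the overlap between a query and $S$.
The support of $f^{(0)}$ meets $S$ in unusually few places, and that of $f^{(1)}$ in unusually many.
Let
\begin{equation*}
\Hyp(v,\ell)=\binom{K-1-M}{\ell}\binom{M}{v-\ell}\Big/\binom{K-1}{v}.
\end{equation*}
Under the $\ell$-rule, the law of $f^{(0)}$ given $S$ is at most $1/\Hyp(w,\ell)$ times its average over $S$.
The same holds for $f^{(1)}$ with $1/\Hyp(w'-1,\ell)$.

Fix $\delta\in(0,\frac12)$.
Choose $x_1$ with $\eta/M\ll x_1\ll\sqrt{\eta/M}/\ln^2K$, which is possible because $\eta\ll M/\ln^4K$.
For $w\in[0:K-1]$ and $x=w/K$, set
\begin{equation*}
\Delta(w)=\begin{cases}
\lfloor\eta/(4\ln K)\rfloor,&x<x_1,\\
\lfloor2(1-\delta)\xi K\sqrt{x(1-x)}\rfloor,&x_1\le x\le x_0,\\
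1,&x>x_0.
\end{cases}
\end{equation*}
For large $K$ we have $1\le\Delta(w)\le K-w$.
In the middle range, $1\ll\Delta(w)\ll w$ uniformly.

\begin{lemma}\label{lem:steps}
For large $K$ and each $w\le x_0K$, there is an $\ell(w)$ such that $\Hyp(v,\ell(w))\ge\ee^{-(1-\delta)\eta}$ for all $v\in[w:w+\Delta(w)]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:steps}.
\end{proof}

From state $w$, the chain takes a \emph{full step} to $w+\Delta(w)$ with probability $1-K^{-3}$.
Otherwise it takes a \emph{random step} to a uniform element of $[w+1:w+\Delta(w)]$.
For $w'>w+1$ we use the $\ell(w)$-rule.
For $w'=w+1$ we let $f^{(0)}=f^{(1)}$ be uniform of weight $w$, independently of $S$.

\emph{Privacy.}
Lemma~\ref{lem:steps} gives $P_{W,S}(q)\le\ee^{(1-\delta)\eta}P_W(q)$.
For a lower bound we count only unit steps.
Let $|q|=w$, and note that every possible transition has probability at least $K^{-4}$.
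If $q_W=0$, then $P_{W,S}(q)\ge K^{-4}P_W(q)$.
If $q_W\ne0$, then $P_{W,S}(q)\ge K^{-4}(\mathsf p_{w-1}/\mathsf p'_w)P_W(q)$.

We have $\mathsf p'_1\le\mathsf p_0$.
For $w\ge2$, every state $v\le w-2$ that can jump to $w$ can also jump to $w-1$.
Lemma~\ref{lem:chain} and $c_{w-1}\ge r/K$ then give
\begin{equation*}
\mathsf p'_w\le\mathsf p_{w-1}+K^4\mathsf p'_{w-1}\le(1+K^5/r)\,\mathsf p_{w-1}.
\end{equation*}
Thus $P_{W,S}(q)\ge K^{-10}P_W(q)$ in all cases, for large $K$.
The joint exponent is at most $(1-\delta)\eta+\eps+10\ln K\le\eta$.

\emph{Cost.}
We have $\Lambda\le K\,\E\prod_{l=1}^{\tau}\max\{1,c_{w_l}\}$, and each factor is at most $K^2$.
We bound the factors according to the type of step.
\begin{itemize}
\item A step from $w>x_0K$ contributes the factor $1$.
\item There are $\bigO(1+x_1K\ln K/\eta)$ full steps from states $w<x_1K$.
By the choice of $x_1$, they contribute $\ee^{o(1/\xi)}$ in total.
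\item A full step from the middle range satisfies
\begin{equation*}
(\ln c_{w+\Delta(w)})_+\le\frac{1+o(1)}{(1-\delta)\xi}\int_{w/K}^{(w+\Delta(w))/K}\zeta(x)_+\,dx,
\end{equation*}
because $r(1-x)/x$ is decreasing.
Along a path, these intervals do not overlap.
\item The product over the random steps has expectation at most $(1+K^{-3}K^2)^K\le\ee$.
\end{itemize}
The first three bounds hold for every path.
By~\eqref{eq:integral} and $\ln K\ll1/\xi$, we obtain
\begin{equation*}
\xi\ln\Lambda\le\frac{2\Ti(\sqrt r)}{1-\delta}+o(1).
\end{equation*}
The cost is $\frac{N}{N-1}-\frac{1}{(N-1)\Lambda}$.
Letting $\delta\to0$ proves the upper bound on $E$ for every $r$.

\section{The Converse Proof}

\subsection{General Inequalities}

Fix an $(\eps,\eta)$-private scheme of cost at most $\D<\frac N{N-1}$, and let $\gamma=1-\frac{N-1}{N}\D>0$.
Let $Q=(n,Q_n)$ for a uniformly random server $n$.
From now on $q$ denotes a value of $Q$, and $A_q$ its answer.
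The conditional laws of $Q$ are $P_{W,S}$ and $P_W$.
With $m(q)=\min_WP_W(q)$, the privacy conditions give
\begin{equation}\label{eq:m}
m(q)\le P_W(q)\le\ee^\eps m(q),\qquad P_{W,S}(q)\le\ee^\eta m(q).
\end{equation}

For $B\subseteq[K]$, define
\begin{equation*}
h_q(B)=\tfrac1LI\big(A_q;X_{[K]\setminus B}\big),\qquad \phi_{q,i}(B)=h_q(B\setminus\{i\})-h_q(B\cup\{i\}).
\end{equation*}
Since the messages are independent, $\phi_{q,i}(B)=1-\frac1LH(X_i\mid A_q,X_{[K]\setminus(B\cup\{i\})})$.
Hence $h_q$ and $\phi_{q,i}$ are nonnegative and nonincreasing in $B$, and $\phi_{q,i}\le1$.

Let $B_p$ contain each index independently with probability $p$, independently of everything else.
Define
\begin{gather*}
\Phi(p)=\sum_qm(q)\,\E h_q(B_p),\qquad \Gamma(p)=\frac1K\sum_{q,i}m(q)\,\E\phi_{q,i}(B_p),\\
\tilde\Phi(p)=\frac1K\sum_{q,i}m(q)\,\E h_q(B_p\cup\{i\}).
\end{gather*}
These polynomials are nonnegative and nonincreasing on $[0,1]$, and
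\begin{equation}\label{eq:calculus}
\Phi'=-K\Gamma,\qquad \tilde\Phi(p)=\Phi(p)-(1-p)\Gamma(p),\qquad Kp\,\Gamma(p)\le\Phi(0)\le\frac{\D}{N}\le1.
\end{equation}
The first identity is the Margulis--Russo formula~\cite{OD}, obtained by differentiating in each coordinate.
The second follows by conditioning on whether $i\in B_p$.
Integrating the first over $[0,p]$ gives the bound on $\Gamma$.

The next lemma is the decoding step of~\cite{SJ,CWJ} in this notation.

\begin{lemma}\label{lem:decode}
For every $p\in[0,1]$,
\begin{equation}\label{eq:decode}
\E\phi_{Q,W}(B_p\setminus S)\ \ge\ \gamma+(N-1)\,\E h_Q\big((B_p\setminus S)\cup\{W\}\big)\ \ge\ \gamma+(N-1)\tilde\Phi(p).
\end{equation}
Moreover, $\gamma+(N-1)\tilde\Phi(p)\le1/N$.
\end{lemma}
\begin{proof}
Condition on $W$, $S$, $B_p$ and all the queries.
Let $B=(B_p\setminus S)\cup\{W\}$ and $C=[K]\setminus B$.
Since $S\subseteq C$ and $W\notin C$, correctness gives
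\begin{align*}
\sum_nH(A_n\mid X_C)&\ge H(A_{1:N}\mid X_C)=L+H(A_{1:N}\mid X_C,X_W)\\
&\ge L+\frac1N\sum_nH(A_n\mid X_C,X_W).
\end{align*}
Write $\rho_q=H(A_q)/L$.
Then $H(A_q\mid X_C)/L=\rho_q-h_q(B)$, and conditioning also on $X_W$ subtracts $\phi_{q,W}(B)$.
Averaging yields
\begin{equation*}
(N-1)\,\E[\rho_Q-h_Q(B)]+\E\phi_{Q,W}(B)\ge1.
\end{equation*}
Since $\E\rho_Q\le\D/N$, the first inequality of~\eqref{eq:decode} follows.
The second uses $P_W\ge m$ and the monotonicity of $h_q$.

For $p=0$ we have $H(A_n\mid X_C,X_W)=0$, so $N\,\E[\rho_Q-h_Q(\{W\})]\ge1$.
Therefore $\tilde\Phi(p)\le\E h_Q(\{W\})\le(\D-1)/N$ for all $p$, which is the last claim.
\end{proof}

The difficulty in~\eqref{eq:decode} is that $S$ is correlated with the query.
We handle it by comparing $B_p\setminus S$ with an independent set $B_{p'}$.

\begin{lemma}\label{lem:product}
Let $\psi\ge0$ be a nonincreasing function on the subsets of a finite set $V$, not identically zero.
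Let $p\in[0,1]$, $p'\in[0,1)$ and $\nu'\in(0,1)$.
Put $F(S)=\E\psi(B_p\setminus S)$ and $\bar\psi=\E\psi(B_{p'})$.
Let $\tilde S$ contain each element of $V$ independently with probability $\nu'$.
Let $Z,Z_1,Z_2,\ldots$ be independent, each equal to
\begin{equation*}
\alpha=\frac{1}{1-p'}\ \text{ with probability }\nu',\qquad \beta=\frac{1-p}{1-p'}\ \text{ otherwise},
\end{equation*}
and put $Z^*=\sup_{k\ge0}Z_1\cdots Z_k$.
\begin{enumerate}
\item[(a)] For every $c\ge0$, $\E(F(\tilde S)-c\bar\psi)_+\le\bar\psi\,\E(Z^*-c)_+$.
\item[(b)] If $p<1$, $|\kappa|\ge1$ and $\E Z^\kappa\le1$, then $\E F(\tilde S)^\kappa\le\bar\psi^{\kappa}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the elements of $V$, and let $Z_i=\alpha$ exactly when $i\in\tilde S$.
Given $\tilde S$, form a random set by including each $l\le i$ with probability $p\,\mathbf 1[l\notin\tilde S]$ and each $l>i$ with probability $p'$, independently.
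Let $Y_i$ be the mean of $\psi$ on this set.
Then $Y_0=\bar\psi$ and $Y_{|V|}=F(\tilde S)$.

Let $u_1$ and $u_0$ be the values of this mean with $i$ forced in and forced out.
They depend only on $Z_1,\dots,Z_{i-1}$, and $0\le u_1\le u_0$.
We have
\begin{equation*}
Y_{i-1}=u_1+(u_0-u_1)(1-p'),\qquad Y_i=u_1+(u_0-u_1)(1-p')Z_i .
\end{equation*}
Hence
\begin{equation}\label{eq:product}
Y_i=Y_{i-1}(1-x_i+x_iZ_i)
\end{equation}
for some $x_i\in[0,1]$ determined by $Z_1,\dots,Z_{i-1}$.

Suppose that $G$ is convex and $\E G(yZ)\le G(y)$ for all $y$.
Then~\eqref{eq:product} shows that $G(Y_i)$ is a supermartingale.
Taking $G(y)=y^\kappa$ gives~(b).

For~(a), we may assume $\E Z^*<\infty$.
Take $G(y)=\E(yZ^*-c\bar\psi)_+$.
This function is convex.
It satisfies $\E G(yZ)\le G(y)$, because $Z^*$ has the law of $\max\{1,ZZ^*\}$.
Finally $G(y)\ge(y-c\bar\psi)_+$, because $Z^*\ge1$.
\end{proof}

Part~(a) uses the standard value-function argument of gambling theory~\cite{DS}.
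Part~(b) is proved one coordinate at a time, as forward and reverse hypercontractive inequalities are~\cite{OD}.

\begin{lemma}\label{lem:compare}
Let $0\le p'\le p\le1$ with $p'<1$, and define $\alpha$ and $Z^*$ as in Lemma~\ref{lem:product} with $\nu'=\nu$.
For $b,c\ge0$, let $\mathcal E_b$ be the event $P_{W,S}(Q)>\ee^{\eps+b}m(Q)$.
Then
\begin{align}
\gamma+(N-1)\tilde\Phi(p)&\le\Pr[\mathcal E_b]+\ee^\eps\,\Gamma(p')\big(c+2\ee^b\,\E(Z^*-c)_+\big),\label{eq:compare}\\
\gamma+(N-1)\tilde\Phi(p)&\le\ee^\eps\,\Gamma(p')\,\alpha^M.\label{eq:trivial}
\end{align}
\end{lemma}
\begin{proof}
Fix $W$ and $q$, and let $\psi=\phi_{q,W}$ on $V=[K]\setminus\{W\}$.
Pairs with $\psi\equiv0$ contribute nothing.

The size of $\tilde S$ is binomial with integer mean $M$, so its median is $M$~\cite{KB}.
Given $|\tilde S|\ge M$, a uniform $M$-subset of $\tilde S$ is a uniform $M$-subset of $V$.
Since $F$ is nondecreasing, Lemma~\ref{lem:product}(a) gives
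\begin{equation*}
\E(F(S)-c\bar\psi)_+\le2\bar\psi\,\E(Z^*-c)_+
\end{equation*}
for uniform $S$.
Off $\mathcal E_b$, we have
\begin{equation*}
P_{W,S}(q)F(S)\le c\bar\psi\,P_{W,S}(q)+\ee^{\eps+b}m(q)\,(F(S)-c\bar\psi)_+ .
\end{equation*}
On $\mathcal E_b$, we use $F\le1$.
Average over $S$ and $W$, sum over $q$, and apply~\eqref{eq:m} and~\eqref{eq:decode}.
This proves~\eqref{eq:compare}.

For~\eqref{eq:trivial}, use instead $F(S)\le\E[\psi(B_{p'})\mid B_{p'}\cap S=\varnothing]\le\alpha^M\bar\psi$.
\end{proof}

\subsection{The Converse for Theorem~\ref{thm:all}}

Suppose first that $a<\infty$, and put $b=2(1+a)/\gamma\ge2$.
For an $(\eps,\eps+a)$-private scheme, $\mathcal E_b$ is empty by~\eqref{eq:m}.
Under the mutual information constraint, let $\iota=\ln(P_{W,S}(Q)/P_W(Q))$.
Then $\E\iota_+\le\E\iota+\E\ee^{-\iota}\le a+1$, and $\mathcal E_b$ implies $\iota>b$.
In both cases, $\Pr[\mathcal E_b]\le\gamma/2$.

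Let $j=\lceil b/\ln(1/\nu)\rceil$, $p=1$, $p'=1-\ee^{-1/j}$ and $c=\alpha^j=\ee$.
Then $\beta=0$, so $Z^*=\alpha^k$ with probability $(1-\nu)\nu^k$.
Since $\nu^j\le\ee^{-b}$ and $\alpha\le\nu^{-1/2}$,
\begin{equation*}
\E(Z^*-c)_+\le\frac{(1-\nu)(\nu\alpha)^j}{1-\sqrt\nu}\le2\ee^{1-b}.
\end{equation*}
By~\eqref{eq:calculus}, $\Gamma(p')\le2j/K$.
So~\eqref{eq:compare} gives $\gamma/2\le10\ee\cdot\ee^{\eps}j/K$.
By~\eqref{eq:trivial} with $p'=1-\ee^{-1/M}$, the same inequality holds with $M$ in place of $j$.
This version also covers $a=\infty$.

Since $M\le K-2$, we have $(K-1)^2\ge KM$, that is, $\ln\frac1\nu\ge\frac12\ln\frac KM$.
Hence $\min\{j,M\}\le\frac4\gamma(M_a+1)$, and
\begin{equation*}
\ee^\eps\ge\frac{\gamma^2K}{80\ee(M_a+1)}.
\end{equation*}
As $80\ee<220$, Theorem~\ref{thm:all} is proved.

\subsection{The Converse for Theorem~\ref{thm:sparse}}

We must show that $\limsup\gamma\le\ee^{-\lambda}/N$ for every sequence of schemes.
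By passing to subsequences, we may assume that $\gamma\ge\gamma_0>0$ and that $s$ converges in $[0,\infty]$.
Fix $\delta\in(0,1)$ and $Y>1$.
Put $j=J$ if $s$ is bounded, and $j=\min\{M,\lfloor(1+\delta)s\rfloor\}$ if $s\to\infty$.
Then $\frac{rK}{j+1}\ge\lambda'-o(1)$, where $\lambda'=\frac{\lambda}{1+\delta}$.

For $y\in[0,Y]$, let $p'=1-\ee^{-y/(j+1)}$ and $p=1-\ee^{-(y+\delta)/(j+1)}$.
We claim that, uniformly in $y$,
\begin{equation}\label{eq:effective}
\gamma+(N-1)\tilde\Phi(p)\le(1+o(1))\,\ee^\eps\,\Gamma(p')\,\alpha^j .
\end{equation}
If $j=M$, this is~\eqref{eq:trivial}.

Suppose $j<M$.
Let $T_k$ count the factors $\beta$ before the $k$th factor $\alpha$ in $Z_1,Z_2,\ldots$.
Then $Z^*=\sup_{k\ge0}\alpha^k\beta^{T_k}$, and only terms with $k>j$ can exceed $\alpha^j$.
Therefore
\begin{equation*}
(Z^*-\alpha^j)_+\le\alpha^j\sum_{k>j}\big(\alpha^{k-j}\beta^{T_k}\big)^{j+1}.
\end{equation*}
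Here $\alpha^{j+1}=\ee^y$ and $\beta^{j+1}=\ee^{-\delta}$.
The variable $T_k$ is a sum of $k$ independent geometric variables, so
\begin{equation*}
\E\ee^{-\delta T_k}=\Big(\frac{\nu}{1-(1-\nu)\ee^{-\delta}}\Big)^k\le\Big(\frac{2\nu}{\delta}\Big)^k.
\end{equation*}
Since $\nu\to0$, it follows that $\E(Z^*-\alpha^j)_+\le2\ee^Y\alpha^j(2\nu/\delta)^{j+1}$ for large $K$.
The hypothesis on $s$ keeps $s/(j+1)$ bounded away from $1$.
Hence
\begin{equation*}
\ee^{\eta-\eps}(2\nu/\delta)^{j+1}=(K/M)^s(2\nu/\delta)^{j+1}\to0.
\end{equation*}
Now~\eqref{eq:compare} with $b=\eta-\eps$ and $c=\alpha^j$ proves~\eqref{eq:effective}.

Define the nonincreasing function $v(y)=\gamma+(N-1)\Phi(1-\ee^{-y/(j+1)})$.
By~\eqref{eq:calculus},
\begin{equation*}
-v'(y)=\frac{(N-1)K}{(j+1)\alpha}\,\Gamma(p').
\end{equation*}
Also $0\le\Phi(p)-\tilde\Phi(p)\le\frac{1}{Kp}=o(1)$, because $j=o(K)$.
So~\eqref{eq:effective} and Lemma~\ref{lem:decode} give
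\begin{equation*}
-v'(y)\ge\lambda'\ee^{-y}v(y+\delta)-o(1),\qquad v(\delta)\le\frac1N+o(1).
\end{equation*}
Divide the first inequality by $v(y)\ge\gamma_0$ and integrate over $[\delta,Y]$.
Since $\int_\delta^Y(v(y)-v(y+\delta))\,dy\le\delta v(\delta)\le\delta$, we obtain
\begin{equation*}
\ln\frac{1}{N\gamma}+o(1)\ge\ln\frac{v(\delta)}{v(Y)}\ge\lambda'\Big(\ee^{-\delta}-\ee^{-Y}-\frac{\delta}{\gamma_0}\Big)-o(1).
\end{equation*}
Let $K\to\infty$, and then $\delta\to0$ and $Y\to\infty$.
This completes the proof of Theorem~\ref{thm:sparse}.

\subsection{The Converse for Theorem~\ref{thm:root}}

Now $\gamma$ tends to zero, so we need multiplicative estimates of both expectations in~\eqref{eq:decode}.
Write $p(y)=1-\ee^{-y/K}$.

\begin{lemma}\label{lem:gauss}
Assume the hypotheses of Theorem~\ref{thm:root}.
For all $z>0$, $x\in(0,1)$ and $\delta>0$, there are real constants $\sigma,\omega$ with
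\begin{equation*}
\omega+\sigma x\le z\sqrt{x(1-x)}+\delta
\end{equation*}
and the following property.
If $\xi y\to z$, then for all large $K$,
\begin{equation*}
\ee^{-\omega}\,\E\psi(B_{p(y+\sigma)})\le\E\psi\big(B_{p(y/(1-\nu))}\setminus S\big)\le\ee^{\omega}\,\E\psi(B_{p(y-\sigma)}).
\end{equation*}
This holds for every nonincreasing $\psi\ge0$ on the subsets of a set of size $K-1$, and every random $M$-subset $S$ whose probabilities are at most $\ee^\eta/\binom{K-1}{M}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Let $\Psi(y)=\Phi(p(y))$.
By~\eqref{eq:calculus}, $\Psi'(y)=-\ee^{-y/K}\Gamma(p(y))$ and $\Psi(y)+\Psi'(y)=\tilde\Phi(p(y))$.
In particular,
\begin{equation}\label{eq:lip}
-\Psi\le\Psi'\le0,\qquad\Psi(0)\le1.
\end{equation}

By~\eqref{eq:m}, the law of $S$ given $(W,Q)$ satisfies the hypothesis of Lemma~\ref{lem:gauss}.
Apply the upper bound to $\phi_{q,W}$ and the lower bound to $B\mapsto h_q(B\cup\{W\})$.
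Insert both into the first inequality of~\eqref{eq:decode}, and use $m\le P_W\le\ee^\eps m$.
Whenever $\xi y\to z$, we have $y=o(K)$, and so
\begin{equation}\label{eq:delay}
\gamma+(N-1)\ee^{-\omega}(\Psi+\Psi')(y+\sigma)\le-(1+o(1))\,\ee^{\eps+\omega}\,\Psi'(y-\sigma).
\end{equation}

\begin{lemma}\label{lem:max}
Let $\chi:[0,\infty)\to[0,1)$ be continuous with compact support.
Suppose that for every $z>0$, the value $x=\chi(z)$ satisfies
\begin{equation}\label{eq:chi}
r(1-x)>x\exp\big(2z\sqrt{x(1-x)}\big).
\end{equation}
Then $\xi\ln(1/\gamma)\ge\int_0^\infty\chi(z)\,dz-o(1)$.
\end{lemma}
\begin{proof}
Let $\chi$ vanish beyond $z_1>0$, and put $Y=z_1/\xi$.
Use~\eqref{eq:delay} with $z=z_1$, $x=\frac12$ and $y=Y+\sigma$.
Together with~\eqref{eq:lip}, it gives $\Psi(Y)\ge-\Psi'(Y)=\Omega(\gamma)$.
Thus $\Psi$ is positive everywhere, and $\ln\Psi$ is $1$-Lipschitz.

Let $\Xi(y)=\int_0^y\chi(\xi u)\,du$.
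The function $\Psi\ee^{\Xi}$ is nonincreasing beyond $Y$, so it attains its maximum over $[0,\infty)$ at some $y^*\le Y$.
It suffices to prove that $\xi y^*\to0$, because
\begin{equation*}
\Omega(\gamma)\cdot\exp\Big(\frac1\xi\int_0^\infty\chi\Big)\le\Psi(Y)\ee^{\Xi(Y)}\le\Psi(y^*)\ee^{\Xi(y^*)}\le\ee^{y^*}.
\end{equation*}

Suppose instead that $\xi y^*\to z>0$ along a subsequence, and let $x=\chi(z)$.
By~\eqref{eq:chi}, we can choose $\sigma,\omega$ in Lemma~\ref{lem:gauss} so that $C=r\ee^{-2\omega}$ satisfies
\begin{equation}\label{eq:strict}
x\ee^{\sigma x}<C(1-x)\ee^{-\sigma x}.
\end{equation}
If $x=0$, the constants that the lemma supplies for $(z,\frac12)$ will do.

By the Arzel\`a--Ascoli theorem, the functions $u\mapsto\Psi(y^*+u)/\Psi(y^*)$ converge locally uniformly along a further subsequence.
The limit $\Psi_\infty$ is positive on $\mathbb R$.
The maximality of $y^*$ gives $\Psi_\infty(u)\le\ee^{-xu}$.

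Inequality~\eqref{eq:delay} holds along every sequence with $\xi y\to z$.
It therefore holds at $y=y^*+u$, uniformly for bounded $u$.
Drop $\gamma$, divide by $\Psi(y^*)$, and integrate against a smooth, compactly supported $\vartheta\ge0$.
Integrating by parts and passing to the limit gives
\begin{equation}\label{eq:weak}
\int_{\mathbb R}\Psi_\infty(u)\big[\vartheta'(u+\sigma)-C\vartheta(u-\sigma)+C\vartheta'(u-\sigma)\big]\,du\ge0.
\end{equation}

Since $\Psi_\infty(u)\le\ee^{-xu}$, a cutoff argument extends~\eqref{eq:weak} to $\vartheta(u)=\ee^{xu}/\cosh(tu)$ for any $t>0$.
This function has $|\vartheta'/\vartheta-x|\le t$.
So, uniformly in $u$, the bracket in~\eqref{eq:weak} equals
\begin{equation*}
\vartheta(u)\big(x\ee^{\sigma x}-C(1-x)\ee^{-\sigma x}+\bigO(t)\big).
\end{equation*}
By~\eqref{eq:strict}, this is negative everywhere for small $t$, which contradicts~\eqref{eq:weak}.
\end{proof}

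It remains to choose $\chi$.
Condition~\eqref{eq:chi} holds at $x=0$, and for $x>0$ it says $z<\zeta(x)$.
With $u=\sqrt{x/(1-x)}\in(0,\sqrt r]$, we have $\zeta=(u+u^{-1})\ln(\sqrt r/u)$ and
\begin{equation*}
\frac{d\zeta}{du}=(1-u^{-2})\ln\frac{\sqrt r}{u}-(1+u^{-2}).
\end{equation*}
This is negative for $u\le1$.
For $u>1$ it is negative whenever $\ln\sqrt r<\ln u+\frac{u^2+1}{u^2-1}$.
The right side is smallest at $u=1+\sqrt2$, where it equals
\begin{equation*}
\ln(1+\sqrt2)+\sqrt2>2.295>\ln\sqrt{98}.
\end{equation*}

Thus, for $r\le98$, the function $\zeta$ is a decreasing bijection from $(0,x_0]$ onto $[0,\infty)$.
For every $\delta>0$, the function $\chi=(\zeta^{-1}-\delta)_+$ meets the conditions of Lemma~\ref{lem:max}.
By~\eqref{eq:integral}, its integral tends to $2\Ti(\sqrt r)$ as $\delta\to0$.
For $r>98$, the functions built for $r=98$ still satisfy~\eqref{eq:chi}.

Finally, $\frac{N}{N-1}-\D=\frac{N}{N-1}\gamma$, and the bound applies to every sequence of schemes.
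This completes the proof of Theorem~\ref{thm:root}.

\section{Conclusion}

In L-PIR-SI, side information improves demand privacy only to the extent that it is itself exposed.
At fixed cost, we determined this trade-off up to an additive constant in $\eps$ for all $1\le M\le K-2$.
We also found sharp asymptotics for $M=o(K)$ away from integer thresholds, and for constant $\eps$ in the range of Theorem~\ref{thm:root}.

Two cases remain open.
Theorem~\ref{thm:sparse} does not give the cost when $(\eta-\eps)/\ln\frac KM$ tends to a positive integer.
Theorem~\ref{thm:root} does not give the constant for $r>98$: the function $\zeta$ stops being monotone slightly above that value, and we do not know whether the chain scheme then remains optimal.

\appendices

\section{Proof of Lemma~\ref{lem:steps}}\label{app:steps}

Let $d(\cdot\|\cdot)$ be the binary relative entropy in nats.
Both appendices use the standard estimates
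\begin{equation}\label{eq:types}
\Pr[\mathrm{Bin}(n,x)=k]\ge\frac{\ee^{-n\,d(k/n\|x)}}{n+1},\qquad d(x+u\|x)=\frac{(1+o(1))u^2}{2x(1-x)},
\end{equation}
where the second holds for $u=o(x(1-x))$.

\textbf{Case 1: $w<x_1K$.}
A uniform $w$-subset of $[K]\setminus\{W\}$ meets $S$ in $w\nu\le M/4$ elements on average.
By Markov's inequality, there is an $\ell$ with $w-\ell\le M/2$ and $\Hyp(w,\ell)\ge\frac1{2K}$.
For $w\le v<w+\Delta(w)$ we have $v-\ell<M$, since $\Delta(w)=o(M)$.
Therefore
\begin{equation*}
\frac{\Hyp(v+1,\ell)}{\Hyp(v,\ell)}=\frac{M-v+\ell}{K-1-v}\cdot\frac{v+1}{v-\ell+1}\ge\frac1K .
\end{equation*}
Hence $\Hyp(v,\ell)\ge K^{-\Delta(w)-2}\ge\ee^{-\eta/2}$ throughout $[w:w+\Delta(w)]$.

\textbf{Case 2: $x_1K\le w\le x_0K$.}
Let $\ell$ be an integer nearest to $(1-\nu)(w+\Delta(w)/2)$.
For $v\in[w:w+\Delta(w)]$, put $x=\frac{v}{K-1}$ and $u=\frac{\ell}{K-1-M}-x$.
Then $\frac{v-\ell}{M}=x-\frac{1-\nu}{\nu}u$.
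Since $1\ll\Delta(w)\ll w$,
\begin{equation*}
|u|\le(1-\delta+o(1))\,\xi\sqrt{x(1-x)}.
\end{equation*}
Also $\xi/\nu=\Theta(\sqrt{\eta/M})=o(\sqrt{x_1})$, so $u/\nu=o(x(1-x))$.

The probability $\Hyp(v,\ell)$ is the joint probability of two independent binomials, conditioned on their sum.
Thus~\eqref{eq:types} gives
\begin{align*}
\Hyp(v,\ell)&\ge\Pr[\mathrm{Bin}(K-1-M,x)=\ell]\cdot\Pr[\mathrm{Bin}(M,x)=v-\ell]\\
&\ge K^{-2}\exp\Big(-(1+o(1))\frac{K(1-\nu)u^2}{2\nu x(1-x)}\Big)\\
&\ge K^{-2}\exp\big(-((1-\delta)^2+o(1))\eta\big).
\end{align*}
All estimates are uniform in $w$ and $v$.
Since $\eta\gg\ln K$, the lemma follows.

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We may assume that $\psi\not\equiv0$.
Put
\begin{equation*}
u=\sqrt{\frac{x}{1-x}},\quad k=\frac{1}{\sqrt{x(1-x)}},\quad \sigma=z\Big(\frac k2-u\Big)+\frac\delta2,\quad \omega=\frac{z(1+u^2)}{2k}+\frac\delta2 .
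\end{equation*}
Direct substitution gives $\omega+\sigma x=z\sqrt{x(1-x)}+\frac{\delta}{2}(1+x)$, which is within the required bound.
Next, put
\begin{equation*}
\theta=\frac{k\xi}{\nu},\qquad \kappa=\frac{\theta(1-\nu)K}{y}=(1+o(1))\frac{2k\eta}{z}.
\end{equation*}
Then $\theta\to0$ and $\kappa\to\infty$.

We apply Lemma~\ref{lem:product} twice, once with the upper signs and once with the lower signs in
\begin{equation*}
p=p\Big(\frac{y}{1-\nu}\Big),\qquad p'=p(y\mp\sigma),\qquad \nu'=\nu\mp u(1-\nu)\xi .
\end{equation*}
Here $\nu'=(1+o(1))\nu$, $\ln\alpha=(y\mp\sigma)/K$ and $(\beta/\alpha)^{\kappa}=\ee^{-\theta}$.
Therefore
\begin{align*}
\ln\E Z^{\pm\kappa}
&=\pm\theta(1-\nu)\Big(1\mp\frac\sigma y\Big)+\ln\big(\nu'+(1-\nu')\ee^{\mp\theta}\big)\\
&=\pm\theta(\nu'-\nu)-\frac{\theta(1-\nu)\sigma}{y}+\frac{\nu'(1-\nu')\theta^2}{2}+\bigO(\nu\theta^3)\\
&=\theta(1-\nu)\xi\Big(-u-\frac\sigma z+\frac k2+o(1)\Big).
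\end{align*}
By the choice of $\sigma$, this is negative for large $K$.
Lemma~\ref{lem:product}(b) then gives $\E F(\tilde S)^{\pm\kappa}\le\bar\psi^{\pm\kappa}$.

The uniform law on $M$-subsets is the law of $\tilde S$ conditioned on $|\tilde S|=M$.
By~\eqref{eq:types}, the law of $S$ is therefore at most $\ee^{\eta'}$ times that of $\tilde S$, where
\begin{equation*}
\eta'=\eta+\ln K+(K-1)\,d(\nu\|\nu')=(1+u^2+o(1))\,\eta .
\end{equation*}
In particular, $\eta'/\kappa\le\omega$ for large $K$.

Jensen's inequality now gives, with the upper signs,
\begin{equation*}
\E F(S)\le\big(\E F(S)^{\kappa}\big)^{1/\kappa}\le\ee^{\eta'/\kappa}\,\E\psi(B_{p(y-\sigma)}),
\end{equation*}
and with the lower signs,
\begin{equation*}
\E F(S)\ge\big(\E F(S)^{-\kappa}\big)^{-1/\kappa}\ge\ee^{-\eta'/\kappa}\,\E\psi(B_{p(y+\sigma)}).
\end{equation*}
No error term depends on $\psi$ or on the law of $S$.
This completes the proof.

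\end{document}
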